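# Pattern Maximum Likelihood with Few Distinct Multiplicities

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The pattern maximum likelihood (PML) distribution of a sample maximizes the probability of the sample's pattern. Acharya, Das, Orlitsky and Pan computed it algebraically for short patterns under two unproved assumptions. The first is that a pattern with r distinct multiplicities has at most r distinct PML probabilities. We prove that for every pattern of length n ≥ 2, the number of distinct discrete PML probabilities is bounded by a function of r alone. The function is not explicit. We also prove that after a number of symbols depending only on r and ε is discarded, the probabilities of size at least ε/n take at most r values, and that r is optimal here. For fixed r it follows that the exact PML over k symbols can be computed in time polynomial in n and k. The second assumption is that the maximum likelihood over k symbols increases strictly until k reaches the PML alphabet size. We show that it is false.**

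## I. INTRODUCTION

The *pattern* of a sample records which of its entries are equal and forgets their names. Thus *banana* has pattern 123232, with multiplicities 1, 3 and 2. The *pattern maximum likelihood* (PML) distribution [2] makes the observed pattern as likely as possible. It gives sample-optimal estimators of several symmetric properties in suitable accuracy ranges [3], but little is known about its exact form.

Acharya, Das, Orlitsky and Pan [1] found the PML distribution of 1112234 by bounding its alphabet size and its number of distinct probabilities, and then solving the remaining polynomial equations. The number of distinct probabilities is the number of variables to be eliminated, so it governs the cost of the method. To treat other patterns they made two assumptions.

**A1** The number of distinct PML probabilities is at most the number r of distinct multiplicities.

**A2** The largest pattern probability attainable with at most k symbols increases strictly as k runs from the number of observed symbols to the PML alphabet size.

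For a pattern with length n and m symbols, the general bounds known to us on the number of distinct probabilities are $\min\{2^m,n-1\}$ [2] and $\lfloor n/2\rfloor$ [1]. The latter comes from Timofte's half-degree principle [5], [6]. Neither stays bounded when r is fixed.

Bounds in terms of r are known for relaxations. The convex relaxation used by Anari, Charikar, Shiragur and Sidford has an optimum with at most r+1 probability values, which they round with a loss of a factor $\exp(O(r\log n))$ [7]. Lindsay's theorem [8] gives similar sparsity for the mixture maximum likelihood estimator, another relaxation of PML [9]. Both arguments allow fractional numbers of symbols, and so do not apply to the exact problem.

The exact problem is equivalent to finding the inducibility of a complete multipartite graph [10]. In that language, Liu, Ma and Zhu [11] showed that the maximizer is uniform when some symbol repeats and the extreme multiplicities satisfy $\binom{\mu_{\max}-\mu_{\min}}{2}<\mu_{\min}$.

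Our main result, Theorem 8, applies to all patterns of length at least 2. It says that every exact PML distribution has at most f(r) distinct discrete probabilities, however large n and m are. The same holds when the alphabet size is restricted to k. For fixed r this makes the restricted problem solvable in time polynomial in n and k, and the unrestricted problem solvable in polynomial time if at most one symbol appears exactly once.

Section III derives the optimality conditions. Section IV shows that A1 holds for the probabilities of size at least ε/n, apart from a number of symbols depending only on r and ε. Sections V and VI treat the smaller probabilities and prove the main theorem. Section VII disproves A2: the maximum can remain constant for arbitrarily many steps and later grow by an arbitrarily large factor.

The upper bounds are proved by compactness, so we obtain no numerical value of f(r). Whether f(r)=r is possible, which is A1 itself, remains open.

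## II. NOTATION

### A. Patterns

A pattern $\overline\psi$ has length $n\ge2$ and $m$ distinct symbols. Let $M$ be the set of its multiplicities, $r=|M|$, and $M_0=M\cup\{0\}$. Let $\varphi_\mu$ be the number of symbols appearing $\mu$ times, and $\varphi=(\varphi_\mu)_{\mu\in M}$. A symbol appearing once is a *singleton*.

For a vector $\alpha$ indexed by $M$, write
$$|\alpha|=\sum_\mu\alpha_\mu,\qquad \|\alpha\|=\sum_\mu\mu\alpha_\mu .$$
We use the usual multi-index notation $\alpha!$ and $t^\alpha$, and $e_\mu$ is a unit vector.

### B. Pattern probabilities

A *configuration* consists of a summable family of positive *atoms* $x_1,x_2,\dots$ and a *continuous mass* $x_0\ge0$. Define
$$L_t(z)=1+\sum_{\mu\in M}t_\mu z^\mu,\qquad F(t)=e^{x_0t_1}\prod_{i\ge1}L_t(x_i),$$
where $t_1=0$ if $1\notin M$. For integer $\alpha\ge0$, let $c_\alpha$ be the coefficient of $t^{\varphi-\alpha}$ in $F$. If $c_0>0$, then $c_\alpha>0$ exactly when $\alpha\le\varphi$.

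A distribution $P$ with discrete probabilities $p_1,p_2,\dots$ and continuous part $p_0$ corresponds to the configuration $x_i=np_i$, and
$$P(\overline\psi)=n^{-n}\varphi!\,c_0 .$$

### C. PML distribution

For finite $k\ge m$, let $\widehat P^k(\overline\psi)$ be the maximum of $P(\overline\psi)$ over discrete distributions with at most $k$ nonzero probabilities. A PML distribution maximizes $P(\overline\psi)$ without restriction, and may have a continuous part [2]. We call a solution of any of these problems a *maximizer*.

The *score* of a configuration is $c_0\exp(-\sum_{i\ge0}x_i)$. Since $c_0$ is homogeneous of degree $n$, the configuration of a maximizer has the largest score among all configurations obeying the same restriction on the alphabet, whatever their total mass. We call it *optimal*. In particular, moving or deleting atoms of an optimal configuration cannot increase its score.

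Several proofs consider a sequence of patterns with fixed $r$. We label the multiplicities by rank, suppress the sequence index, and pass to subsequences freely. Implied constants are uniform along the sequence.

## III. OPTIMALITY CONDITIONS

Expand $c_0$ into monomials, choose one with probability proportional to its value, and let $N_i\in M_0$ be the exponent of the atom $x_i$. Define also the polynomial
$$G(z)=\sum_{\alpha\ne0}(-1)^{|\alpha|-1}\frac{(|\alpha|-1)!}{\alpha!}\,c_\alpha z^{\|\alpha\|}.\tag{1}$$
It has degree $n$ and is the coefficient of $t^\varphi$ in $F(t)\log L_t(z)$.

**Lemma 1.** *An optimal configuration has the following properties.*

*(a) Every atom satisfies $\mathbb EN_i=x_i$ and $G'(x_i)=c_0$. There are finitely many atoms.*

*(b) For any set $I$ of atoms and any $\mu_i\in M_0$,*
$$\Pr(N_i=\mu_i\ \forall i\in I)\le\prod_{i\in I}\Big(\frac{x_i}{\mu_i}\Big)^{\mu_i}e^{\mu_i-x_i}\le\prod_{i\in I}e^{-(\sqrt{x_i}-\sqrt{\mu_i})^2},$$
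*where a power with exponent 0 equals 1.*

*(c) Every atom has $|\sqrt{x_i}-\sqrt\mu|\le\sqrt{\log(r+1)}$ for some $\mu\in M_0$.*

*Proof:* Both equations in (a) say that $\partial c_0/\partial x_i=c_0$. As $G'$ is nonconstant, the atoms take finitely many values, and summability leaves finitely many atoms.

For (b), move each $x_i$ with $i\in I$ to $\mu_i$. The monomials in the given event contribute at most the optimal score, which is the first inequality. The second follows from $\log u\le2(\sqrt u-1)$. For (c), apply (b) to the most likely value of $N_i$. ∎

**Lemma 2.** *If an optimal configuration has an atom of size at most $1/2$, then $c_{\alpha+e_\mu}\le2e\,c_\alpha$ for all $\alpha\ge0$ and $\mu\in M$.*

*Proof:* Let $x_i\le1/2$, and use primes for the configuration without this atom. By Lemma 1(a), $c'_0/c_0=\Pr(N_i=0)\ge1/2$. Moving $x_i$ to $\mu$ gives $c'_{e_\mu}(\mu/e)^\mu\le c_0$. Hence $c'_{e_\mu}\le2e\,c'_0$.

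A real polynomial is *stable* if it has no zero with all coordinates in the open upper half-plane. We use three standard facts [12].

- Differentiation and limits preserve stability, unless the result is zero.
- So do the operators $1+\sum b_\mu\partial_\mu$ with $b_\mu\ge0$.
- A stable $f$ satisfies $f\,\partial_\mu\partial_\nu f\le\partial_\mu f\,\partial_\nu f$ at real points.

The polynomial $\sum c'_\alpha y^\alpha/\alpha!$ is obtained from $y^\varphi/\varphi!$ by applying $e^{x_0\partial_1}\prod_{j\ne i}L_\partial(x_j)$, so it is stable. Apply the last fact to its derivatives at 0. It shows that $c'_{\alpha+e_\mu}/c'_\alpha$ is nonincreasing in $\alpha\le\varphi$, and is therefore at most $2e$. Finally,
$$c_\alpha=c'_\alpha+\sum_\nu x_i^\nu c'_{\alpha+e_\nu},$$
so the same bound holds for $c$. ∎

For $|z|\le1/13$ we have $6\sum_{\mu\ge1}|z|^\mu\le1/2$. Under the hypothesis of Lemma 2, therefore, $|G|\le c_0\log2$ on this disc, and
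$$G'(z)=c_{e_1}+O(c_0|z|)\qquad(|z|\le1/26).\tag{2}$$
The constant is absolute, and $c_{e_1}$ is read as 0 if $1\notin M$. By Lemma 1(a), there is an absolute $\varepsilon_*>0$ such that all atoms are at least $\varepsilon_*$ when the pattern has no singletons.

## IV. PROBABILITIES OF SIZE AT LEAST ε/n

Consider a sequence of optimal configurations along which every difference $\sqrt\mu-\sqrt\nu$, for $\mu,\nu\in M_0$, converges in $[-\infty,\infty]$. Put $\mu$ and $\nu$ in the same *group* if the limit is finite. Lemma 1(c) eventually assigns each atom to exactly one group.

The next lemma shows that A1 holds within any group that has many atoms. Its use of elementary symmetric coordinates follows Riener's proof of the half-degree principle [6].

**Lemma 3.** *Fix $\varepsilon>0$. Suppose a group contains $r'$ nonzero multiplicities, and the number of its atoms of size at least $\varepsilon$ tends to infinity. Then these atoms eventually take at most $r'$ values.*

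*Proof:* Suppose instead that along a subsequence they include $d=r'+1$ distinct atoms $x_1,\dots,x_d$.

The square roots of the group's atoms lie in an interval of bounded length. By pigeonhole, there is an atom $\xi\ge\varepsilon$ such that unboundedly many further atoms $x_{d+1},x_{d+2},\dots$ satisfy $\sqrt{x_j}-\sqrt\xi\to0$. Write $x_j=\xi+\zeta_j\sqrt\xi$. We may assume that $\xi\to\xi^*\in[\varepsilon,\infty]$ and that each $\zeta_j$ tends to a point $\zeta_j^*$ of $I=(-\sqrt{\xi^*},\infty)$. For $j>d$ we have $\zeta_j^*=0$.

*The limit of the score.* For fixed $\ell\ge d$, move the first $\ell$ atoms to $\xi+z_j\sqrt\xi$ and divide the resulting score by the optimal one. This gives a function
$$\Phi_\ell(z)=\sum_{\mu_1,\dots,\mu_\ell\in M_0}b_{\mu_1\dots\mu_\ell}\prod_{j=1}^\ell E_{\mu_j}(z_j),\qquad E_\mu(z)=\Big(1+\frac z{\sqrt\xi}\Big)^\mu e^{-z\sqrt\xi},$$
whose coefficients are nonnegative and symmetric. We have $\Phi_\ell\le1$ on $[-\sqrt\xi,\infty)^\ell$, with equality at $(\zeta_1,\dots,\zeta_\ell)$. Thus $b_{\mu_1\dots\mu_\ell}\le\prod_jK_{\mu_j}^{-1}$, where
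$$K_\mu=\max_{z\ge-\sqrt\xi}E_\mu(z)=(\mu/\xi)^\mu e^{\xi-\mu}\ge e^{(\sqrt\mu-\sqrt\xi)^2}.$$

If $\mu$ is outside the group, then $E_\mu/K_\mu\to0$ locally uniformly on $\mathbb C$. Indeed, when $\xi^*=\infty$,
$$\log|E_\mu(z)|\le O\big(1+|\mu-\xi|/\sqrt\xi\big)=o\big((\sqrt\mu-\sqrt\xi)^2\big).$$
When $\xi^*<\infty$, we have $\log|E_\mu(z)|\le O(\mu)$ and $\log K_\mu\sim\mu\log\mu$.

If $\mu$ is in the group, we may assume that $E_\mu$ converges. The limit has the form $e^{yz-z^2/2}$ when $\xi^*=\infty$, and the form $(1+z/\sqrt{\xi^*})^\mu e^{-z\sqrt{\xi^*}}$ otherwise. The distinct limits are linearly independent and equal 1 at 0. Let $\mathcal D$ be their convex hull.

Along a diagonal subsequence, each $\Phi_\ell$ converges locally uniformly on $\mathbb C^\ell$ to a function $\Phi^*_\ell$, and $\Phi^*_{\ell+1}(z,0)=\Phi^*_\ell(z)$. The coefficient arrays of the $\Phi^*_\ell$ are therefore nonnegative, symmetric and consistent. By de Finetti's theorem there is a measure $\Lambda$ on $\mathcal D$, of mass $\Phi_d^*(0)\le1$, such that
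$$\Phi^*_\ell(z)=\int\prod_{j=1}^\ell D(z_j)\,d\Lambda(D).$$
Since $\int D(z)^\ell d\Lambda\le1$ for all $\ell\ge d$ and $z\in I$, almost every $D$ satisfies $D\le1$ on $I$. Since $\Phi_d^*(\zeta_1^*,\dots,\zeta_d^*)=1$, the measure $\Lambda$ has mass 1, and almost every $D$ equals 1 at every $\zeta_j^*$.

*Atoms with a common limit.* Let $\zeta$ occur $d'$ times among $\zeta_1^*,\dots,\zeta_d^*$. For almost every $D$, the function $1-D$ has a zero of finite even order at $\zeta$. Let $2h$ be the least order that has positive probability. We claim that $d'\le h$.

If not, write $h+1$ of these variables of $\Phi_d$ as $\zeta+w_j$, and fix the other variables at their actual positions. The resulting symmetric entire functions of $w$ converge to
$$\int\prod_{j=1}^{h+1}D(\zeta+w_j)\,d\Lambda=1-b\sum_jw_j^{2h}+O(|w|^{2h+1}),\qquad b>0.\tag{3}$$
Regard them as entire functions of the elementary symmetric polynomials $\sigma_1,\dots,\sigma_{h+1}$ of $w$. They still converge locally uniformly.

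The actual positions are distinct, so the $\sigma_j$ are local real coordinates there. In these coordinates the gradient vanishes and the Hessian is negative semidefinite. The same must hold for (3) at $\sigma=0$.

If $h=1$, then $\sum w_j^2=\sigma_1^2-2\sigma_2$, and the gradient of (3) is nonzero. If $h\ge2$, the coefficient of $\sigma_{h-1}^2$ in (3) is zero, because its degree in $w$ is less than $2h$. By Newton's identities the coefficient of $\sigma_{h-1}\sigma_{h+1}$ is $-2hb$, so the Hessian is indefinite. This proves the claim.

*Counting zeros.* By the claim, for almost every $D$ the function $1-D$ has at least $2d$ zeros in $I$, counted with multiplicity. Hence $D'$ has at least $2r'+1$.

If $\xi^*=\infty$, then $e^{z^2/2}D'(z)$ is a nonzero sum of at most $r'$ real exponentials with linear coefficients. It has at most $2r'-1$ real zeros [13, Part V]. If $\xi^*<\infty$, put $x=\xi^*+z\sqrt{\xi^*}$. Then $e^xD'$ is a nonzero polynomial in $x$ with at most $2r'+1$ terms, and by Descartes' rule it has at most $2r'$ positive zeros. Both cases give a contradiction. ∎

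**Theorem 4.** *For every $r$ and $\varepsilon>0$ there is a number $K(r,\varepsilon)$ with the following property. In any maximizer for a pattern with $r$ distinct multiplicities, one can discard at most $K(r,\varepsilon)$ symbols so that the remaining discrete probabilities of size at least $\varepsilon/n$ take at most $r$ values.*

*Proof:* Otherwise, take a sequence in which the number of symbols that must be discarded tends to infinity. Pass to a subsequence on which the groups are defined and the number of atoms of size at least $\varepsilon$ in each group is bounded or tends to infinity. Discard these atoms in the groups of the first kind. By Lemma 3 the other groups contribute at most $r$ values in total, a contradiction. ∎

For patterns without singletons, taking $\varepsilon=\varepsilon_*$ removes the threshold.

The number $r$ in Theorem 4 cannot be lowered. Fix $s$, let every $\varphi_\mu=s$, and let the square roots of the elements of $M_0$ move arbitrarily far apart. A PML distribution of a pattern without singletons has at most $2m$ atoms [2]. Since $\sum_i\Pr(N_i=\mu)=s$, Lemma 1(b) then forces at least $s$ atoms into the group of each $\mu\in M$.

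In the following case no symbol needs to be discarded.

**Corollary 5.** *For every $r$ and $T$, A1 holds for all patterns with $r$ distinct multiplicities, no singletons, $\sqrt{\max M}-\sqrt{\min M}\le T$, and $m$ sufficiently large in terms of $r$ and $T$.*

*Proof:* Take a sequence of such patterns with $m\to\infty$. There are at least $m$ atoms, all of size at least $\varepsilon_*$, and $M$ lies in one group. If $\{0\}$ is a separate group, an atom in it would satisfy $x_i=\mathbb EN_i\to0$ by Lemma 1(b), which is impossible. So all atoms belong to the group of $M$, and Lemma 3 applies. ∎

## V. A LOCAL LIMIT LEMMA

To count the atoms near 0 we need the limiting ratios of the coefficients $c_\alpha$. These will be point probabilities of a sum of independent unit vectors. Such sums are known to be close in total variation to a discretized Gaussian plus a sparse part [14]. We prove a pointwise statement of the same kind.

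For each member of a sequence, let $X_i$ be finitely many independent $M_0$-valued variables. Write
$$q_{i\mu}=\Pr(X_i=\mu),\qquad S_\mu=\#\{i:X_i=\mu\},\qquad S=(S_\mu)_{\mu\in M}.$$
Assume that $\varphi-\mathbb ES\to\delta\in\mathbb R^M$, and that each $w_{\mu\nu}=\sum_iq_{i\mu}q_{i\nu}$ converges in $[0,\infty]$.

Join distinct $\mu,\nu\in M_0$ if $w_{\mu\nu}\to\infty$, and call the connected components *classes*. Let $C_0$ be the class of 0. For a vector $\alpha$, let
$$\bar\alpha=\Big(\sum_{\mu\in C}\alpha_\mu\Big)_{C\ne C_0}.$$
Write $\bar e_C$ for the corresponding unit vectors, with $\bar e_{C_0}=0$. The *home* of $X_i$ is its most likely class, with ties broken by a fixed rule. We say that $X_i$ *jumps* if it falls outside its home.

**Lemma 6.** *Along a subsequence the following hold.*

*(a) If $q_{i\mu}=O(q_{i\nu})$ uniformly on a set $I$ of indices and $\sum_{i\in I}q_{i\mu}\to\infty$, then $\mu$ and $\nu$ are in the same class.*

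*(b) The expected number of jumps is bounded. The vector $\overline{\varphi-S}$ converges in law to a vector $Z$ with mean $\bar\delta$ and all exponential moments finite. Put $g(\beta)=\Pr(Z=\beta)$.*

*(c) There are numbers $\tau>0$ such that $\max_\beta\Pr(S=\beta)=O(\tau)$ and, for every fixed integer vector $\alpha$,*
$$\Pr(S=\varphi-\alpha)/\tau\to g(\bar\alpha).$$

*(d) The vector $\bar\delta$ is a convex combination of points $\beta$ with $g(\beta)>0$ and $\lfloor\bar\delta\rfloor\le\beta\le\lceil\bar\delta\rceil$.*

*(e) If $\beta\ne\beta'$ lie in the support of $g$, there is a nonzero $v=\bar e_C-\bar e_{C'}$ such that $\beta+v$ and $\beta'-v$ lie in the support and are coordinatewise between $\beta$ and $\beta'$.*

*Proof:* (a) Split $I$ according to the most likely value $\kappa$ of $X_i$. On some part the sum of the $q_{i\mu}$ is unbounded, and hence so is the sum of the $q_{i\nu}$. On that part $q_{i\kappa}\ge1/(r+1)$. Thus each of $\mu,\nu$ equals $\kappa$ or is joined to it.

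(b) Let $\epsilon_i$ be the jump probability of $X_i$. Its home has probability at least $1/(r+1)$. So $\sum\epsilon_i$ is at most $r+1$ times the sum of the $w_{\mu\nu}$ over pairs in different classes, which is bounded. All exponential moments of the number of jumps are then bounded as well.

A jump from $C$ to $C'$ changes $\overline{\varphi-S}$ by $\bar e_C-\bar e_{C'}$. The value $z_0$ of this vector when nothing jumps is bounded, so we may take it constant. Order the variables by decreasing $\epsilon_i$, so that $\epsilon_i=O(1/i)$. A diagonal argument and the Poisson limit theorem give the limit
$$Z=z_0+\sum_{i\ge1}J_i+\sum_{C\ne C'}Y_{CC'}(\bar e_C-\bar e_{C'}).\tag{4}$$
Here the terms are independent, $J_i$ is the limiting change caused by $X_i$, $\sum\Pr(J_i\ne0)<\infty$, and the $Y_{CC'}$ are Poisson. The statements about moments follow by uniform integrability.

(c) In each class choose a spanning tree of maximum $w$-weight, the same along the sequence. Choose a root for each tree, with 0 the root of $C_0$. Every tree edge $e$ has $w_e\to\infty$. Moreover $w_{\mu\nu}\le w_e$ whenever $e$ lies on the tree path from $\mu$ to $\nu$.

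In the Fourier inversion formula for $S$, with $\theta_0=0$, substitute
$$\theta_\mu=\omega_C+\eta_\mu\quad(\mu\in C),\qquad \eta_\mu=\sum_e s_e/\sqrt{w_e}.$$
The sum runs over the path from the root to $\mu$. The ranges are $|s_e|\le\pi\sqrt{w_e}$ and $|\omega_C|\le\pi$, with $\omega_{C_0}=0$. This parametrizes the torus with Jacobian $\prod_ew_e^{-1/2}$, and
$$|\mathbb Ee^{\mathrm i\theta\cdot S}|\le\exp\Big(-\sum_{\mu<\nu}w_{\mu\nu}\big(1-\cos(\theta_\mu-\theta_\nu)\big)\Big)\le\exp\Big(-\frac2{\pi^2}\sum_es_e^2\Big).\tag{5}$$

Fix $\omega$ and $s$, so that $\eta\to0$. The variance of $\eta\cdot S$ is $\sum_{\mu<\nu}w_{\mu\nu}(\eta_\mu-\eta_\nu)^2$. As a quadratic form in $s$ it has bounded coefficients, so we may assume that it tends to a form $Q(s)\ge\sum s_e^2$. The summands of $\eta\cdot S$ tend to zero uniformly, so
$$\mathbb Ee^{\mathrm i\eta\cdot(S-\mathbb ES)}\to e^{-Q(s)/2}.$$

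Treating the $\eta$-part and the $\omega$-part of $\theta_{X_i}$ as independent changes the $i$th factor of the characteristic function by $O(\epsilon_i\max_\mu|\eta_\mu|)$. These errors sum to $o(1)$. Consequently
$$\mathbb Ee^{\mathrm i\theta\cdot(S-\varphi+\alpha)}\to e^{-Q(s)/2}\,\mathbb Ee^{\mathrm i\omega\cdot(\bar\alpha-Z)}.$$
By (5) and dominated convergence, (c) holds with
$$\tau=\prod_e(2\pi\sqrt{w_e})^{-1}\int e^{-Q(s)/2}ds.$$

(d), (e) Restrict (4) to $J_i=0$ for $i>T$ and $Y_{CC'}\le T$. For large $T$, the resulting sets of values increase to the support of $Z$. Each is a translate of a set of the form
$$\Big\{-\sum_j\bar e_{C(j)}:\ C(j)\in\mathcal L_j\Big\},$$
for finitely many lists $\mathcal L_j$ of classes.

The mean $\bar\delta$ lies in the convex hull of the support, hence in that of one such set. It is therefore realized by a fractional choice from the lists. Integrality of bipartite flows with integer bounds gives (d).

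For (e), realize $\beta$ and $\beta'$ by choices $C(j)$ and $C'(j)$ from the same lists, and draw the arcs $C(j)\to C'(j)$. Some directed path leads from a class with excess outdegree to a class with excess indegree. Exchange the two choices along this path. ∎

## VI. DISTINCT PROBABILITIES OF A GENERAL PATTERN

We now consider sequences in which each multiplicity is either constant (*low*) or tends to infinity (*high*). A vector $\alpha\ge0$ is *low* if it is supported on the low multiplicities.

The terms of (1) have both signs. Many small atoms could occur if these terms cancelled to arbitrarily high order. The next lemma rules this out after a suitable rescaling.

**Lemma 7.** *Suppose that $1\in M$ and $\sum_{\mu\ \mathrm{low}}\mu\varphi_\mu\ge2$. Consider configurations with finitely many atoms, $x_0=0$ and $c_0>0$, such that*

*(i) $c_{\alpha+e_\mu}\le6c_\alpha$ for all $\alpha\ge0$ and $\mu\in M$;*

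*(ii) $c_{e_1}/c_0\to1$;*

*(iii) the atoms of size at least $1/13$ take a bounded number of values.*

*Along a subsequence there are numbers $A>0$, and numbers $\rho>0$ bounded away from 0, such that the quantities $c_\alpha\rho^{\|\alpha\|}/A$ for low $\alpha$ are uniformly bounded and have limits $\gamma_\alpha$, and the function*
$$\Gamma(z)=\sum_{\alpha\ne0\ \mathrm{low}}(-1)^{|\alpha|-1}\frac{(|\alpha|-1)!}{\alpha!}\gamma_\alpha z^{\|\alpha\|},$$
*which is holomorphic near 0, is not linear.*

*Proof:* *Choice of scale.* For $u\in(0,\infty)^M$ and $u_0=1$, take independent variables $X_i$ with
$$q_{i\mu}=u_\mu x_i^\mu/L_u(x_i).$$
Then
$$\Pr(S=\varphi-\alpha)=c_\alpha u^{\varphi-\alpha}/F(u).\tag{6}$$

Let $\eta>0$ tend to 0 along the sequence. Given $\rho$, choose $u$ to minimize
$$\log F(u)-\sum_\mu(\varphi_\mu-\eta)\log u_\mu$$
subject to $u_\mu\rho^\mu\le1$ for all low $\mu$. Every exponent between 0 and $\varphi$ occurs in $F$. The function is therefore strictly convex and coercive in $\log u$, and its minimizer is continuous in $\rho$. The Kuhn–Tucker conditions give $\varphi_\mu-\mathbb ES_\mu\ge\eta$, with equality unless $\mu$ is low and $u_\mu\rho^\mu=1$.

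Consider the sum $\sum_{\mu\ \mathrm{low}}\mu(\varphi_\mu-\mathbb ES_\mu)$. For small $\rho$ no constraint is active, and the sum is $O(\eta)$. As $\rho\to\infty$ it tends to $\sum_{\mu\ \mathrm{low}}\mu\varphi_\mu\ge2$. Choose $\rho$ so that it equals $3/2$.

Pass to a subsequence on which $\varphi-\mathbb ES\to\delta$ and $u_\mu\rho^\mu\to a_\mu\in[0,1]$ for each low $\mu$. Let $B$ be the set of low $\mu$ with $a_\mu>0$. Then $\delta\ge0$ is supported on $B$, and $\|\delta\|=3/2$.

Apply Lemma 6 and put $A=\tau F(u)u^{-\varphi}$. By (6), the quantities in the statement are uniformly bounded, and
$$\gamma_\alpha=a^\alpha g(\bar\alpha).$$

Use Lemma 6(d) to choose random integer totals for the classes other than $C_0$. Choose also a nonnegative integer total for $C_0\setminus\{0\}$, with mean equal to the sum of its $\delta_\mu$. Split each total multinomially in proportion to $\delta$. This gives a random $\alpha$ with $\mathbb E\alpha=\delta$, every outcome of which has $\gamma_\alpha>0$. Since $\mathbb E\|\alpha\|=3/2$,
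$$\gamma_0+\gamma_{e_1}>0,\qquad\text{and}\qquad\gamma_{\alpha'}>0\ \text{ for some }\alpha'\text{ with }\|\alpha'\|\ge2.\tag{7}$$

By (i), $c_{\alpha'}/A=O(c_0/A)=O(1)$, so $\rho$ is bounded away from 0. By (ii), $\gamma_0>0$ then implies $\gamma_{e_1}>0$. Thus $\gamma_{e_1}>0$ in any case. In particular $1\in B$ and $g(\bar e_1)>0$.

*A formula for $\Gamma$.* For each class put $P_C(z)=\sum_{\mu\in C\cap B}a_\mu z^\mu$, and write $P_0=P_{C_0}$. The series $\Gamma$ is obtained by expanding
$$\log\Big(1+P_0+\sum_{C\ne C_0}y_CP_C\Big)$$
and replacing each $y^\beta$ by $g(\beta)$. Hence
$$\Gamma=g(0)\log(1+P_0)+H\Big(\Big(\frac{P_C}{1+P_0}\Big)_C\Big),\qquad H(y)=\sum_{\beta\ge0,\ \beta\ne0}(-1)^{|\beta|-1}\frac{(|\beta|-1)!}{\beta!}g(\beta)y^\beta.\tag{8}$$
Here $\beta$ is supported on the classes other than $C_0$ that meet $B$. By Lemma 6(b), $H$ is entire.

Assume for a contradiction that $\Gamma$ is linear, that is, $\Gamma(z)=\gamma_{e_1}z$.

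Suppose first that $1\in C_0$. Then $g(0)=g(\bar e_1)>0$ and $P_0$ is nonconstant. The $H$-term in (8) is single-valued away from the zeros of $1+P_0$. Differentiate (8) and integrate around one of these zeros. Only the logarithm contributes, and its contribution is nonzero, a contradiction. From now on, therefore, $1\notin C_0$.

*The classes that meet $B$.* By (iii), we may divide the atoms into *small* ones, for which $x_i/\rho$ is uniformly bounded, and *large* ones, for which it tends uniformly to infinity. We may assume that the sums of $q_{i\mu}$ over each kind converge in $[0,\infty]$. Note that
$$q_{i\mu}=q_{i0}\,(u_\mu\rho^\mu)(x_i/\rho)^\mu.\tag{9}$$

On small atoms $q_{i1}=O(q_{i0})$. Since $1\notin C_0$, Lemma 6(a) shows that $\sum_{\rm small}q_{i1}$ is bounded. By (9) and $a_1>0$,
$$\sum_{\rm small}q_{i\mu}=O(1)\qquad\text{for every low }\mu\in M.\tag{10}$$

Let $B^*$ be the set of $\mu\in B$ with $\sum_{\rm large}q_{i\mu}\to\infty$. By (9) and Lemma 6(a), $B^*$ is a final segment of $B$. If it is nonempty, it lies in one class $C^*$. For $\mu\in B\setminus B^*$, both $\mathbb ES_\mu$ and $\varphi_\mu$ are bounded. Such a $\mu$ forms a class by itself, and $H$ has bounded degree in its variable. There are four cases.

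*Case 1: $B^*=\emptyset$.* Then $P_0=0$ and $H$ is a polynomial. The term indexed by $\beta$ has degree $\sum_C\beta_C\deg P_C$ in $z$. The degrees of the nonzero $P_C$ are distinct and positive. If two different $\beta$ with $g(\beta)>0$ had the largest degree, Lemma 6(e) would produce one of larger degree. So the leading term cannot cancel. By (7) its degree is at least 2, a contradiction.

*Case 2: $B^*=B$.* Then $\Gamma(z)=H(P_{C^*}(z))$, with $H$ an entire function of one variable. Since $\Gamma$ is injective on $\mathbb C$, so is $P_{C^*}$. Hence $B=\{1\}$. By (7), $\gamma_{je_1}>0$ for some $j\ge2$, so the coefficient of $z^j$ in $\Gamma$ is nonzero, a contradiction.

*Case 3: $\emptyset\ne B^*\ne B$ and $C^*=C_0$.* Then $H$ is a polynomial. Its arguments in (8) tend to 0 as $z\to+\infty$, because $\deg P_0=\max B$. Continuing (8) along the positive axis gives $\Gamma(z)=O(\log z)$, which contradicts $\gamma_{e_1}>0$.

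*Case 4: $\emptyset\ne B^*\ne B$ and $C^*\ne C_0$.* Then $P_0=0$. Also $1\notin B^*$, so (9) gives $\sum_{\rm large}q_{i0}\to0$. Put $R=\max B$. We first show that
$$\kappa\in M,\quad\sum_{\rm small}q_{i\kappa}\to\infty\quad\Longrightarrow\quad\kappa\in C^*.\tag{11}$$
By (10), such a $\kappa$ is high, and some small atom has $q_{i\kappa}\ge q_{iR}$. The ratio $q_{i\kappa}/q_{iR}$ increases with $x_i$, so the same inequality holds for every large atom. Lemma 6(a) now gives (11). Any $\kappa$ joined to 0 would satisfy the hypothesis of (11), so $C_0=\{0\}$.

We next examine the jumps into $C_0$. The expected number made by large atoms tends to 0.

If $x_i<1/13$, then (i) gives
$$\Pr(X_i\ne0\mid S=\varphi-e_1)\le\sum_\mu x_i^\mu\frac{c_{e_1+e_\mu}}{c_{e_1}}\le\frac12.$$
Omitting $X_i$ increases the largest point probability of $S$ by a factor of at most $r+1$. Hence
$$\tfrac12\Pr(S=\varphi-e_1)\le q_{i0}\,O(\tau).$$
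As $g(\bar e_1)>0$, these $q_{i0}$ are bounded away from 0. By Lemma 6(b), only boundedly many of these atoms have a home other than $C_0$.

The remaining small atoms take boundedly many values. We may assume that the number of atoms taking each value is bounded or tends to infinity. Consider a value of the second kind whose atoms have a home other than $C_0$. By (11) that home is $C^*$. The variables are identically distributed, so their individual jump probabilities tend to 0. In the limit, the number of their jumps into $C_0$ is Poisson and independent of all other jumps.

Only jumps into $C_0$ increase the coordinate sum of $\overline{\varphi-S}$. We conclude that
$$Z=Z'+Y\bar e_{C^*},$$
where $Y$ is Poisson with some mean $\lambda\ge0$, $Z'$ is independent of $Y$, and the coordinate sum of $Z'$ is bounded above. If $\lambda=0$, then $H$ is a polynomial and the argument of Case 1 applies.

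Let $\lambda>0$. For $\alpha\ge0$ supported on $B\setminus B^*$ and $j\in\mathbb Z$, put
$$g_{\alpha,j}=g\big(\bar\alpha+(j-|\alpha|)\bar e_{C^*}\big).$$
The decomposition of $Z$ gives
$$\sum_jg_{\alpha,j}s^j=e^{\lambda s}f_\alpha(s),$$
where $f_\alpha$ is a Laurent series that converges for $s\ne0$ and has finitely many positive powers. Define the entire function $h_\alpha(W)=\sum_{j\ge1}(-1)^{j-1}g_{\alpha,j}W^j/j$. Then (8) becomes the finite sum
$$\Gamma(z)=\sum_\alpha\frac{a^\alpha z^{\|\alpha\|}}{\alpha!}\,h_\alpha^{(|\alpha|)}\big(P_{C^*}(z)\big).\tag{12}$$
Furthermore,
$$Wh_\alpha'(W)=\sum_{j\le0}g_{\alpha,j}(-W)^j-e^{-\lambda W}f_\alpha(-W).$$
The first term is holomorphic at infinity. The second, with all its derivatives, decays exponentially as $W\to+\infty$. Thus $h_\alpha(W)=O(\log W)$, and $h_\alpha^{(l)}(W)=O(W^{-l})$ for $l\ge1$.

Since $\deg P_{C^*}=R$ and $\|\alpha\|\le R|\alpha|$, equation (12) gives $\Gamma(z)=O(\log z)$ as $z\to+\infty$. This again contradicts $\gamma_{e_1}>0$. ∎

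We can now prove the main result.

**Theorem 8.** *There is a function $f:\mathbb N\to\mathbb N$ such that, for every pattern of length at least 2 with $r$ distinct multiplicities, every PML distribution has at most $f(r)$ distinct nonzero discrete probabilities. For every finite $k\ge m$, the same bound holds for every maximizer over at most $k$ symbols.*

*Proof:* Suppose that for some $r$ there is a sequence of optimal configurations whose number of distinct atoms tends to infinity. By Theorem 4, the number of distinct atoms in $(0,\varepsilon)$ tends to infinity for every fixed $\varepsilon>0$. Each of them solves $G'(z)=c_0$. By Rolle's theorem, it suffices to bound the number of zeros of $G''$ in some fixed interval $(0,\varepsilon)$, along a subsequence.

The smallest atom tends to 0, so Lemma 2 applies. Equation (2) shows that $1\in M$ and $c_{e_1}/c_0\to1$. We may assume that each multiplicity is low or high. Write $G=G_{\rm low}+G_{\rm high}$, where $G_{\rm low}$ consists of the terms of (1) with low $\alpha$.

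*The low part.* Suppose first that $\sum_{\mu\ \rm low}\mu\varphi_\mu\ge2$. Replace the continuous mass by so many equal atoms that they are smaller than $1/13$ and all nonzero $c_\alpha$ change uniformly by a factor $1+o(1)$. Since $2e<6$, the modified configurations satisfy (i) and (ii) of Lemma 7, and Theorem 4 gives (iii). The conclusion of that lemma then holds for the original coefficients as well. Therefore
$$G_{\rm low}(\rho z)/A\to\Gamma(z)$$
uniformly on $|z|\le1/3$, and $\Gamma''\not\equiv0$.

Let $J\ge0$ be the order of vanishing of $\Gamma''$ at 0. By Hurwitz's theorem, the second derivative of the left side has exactly $J$ zeros tending to 0. After division by the real monic polynomial with these zeros, it converges near 0 to $\Gamma''(z)/z^J$, which is nonzero at 0. As $\rho$ is bounded below, there is a fixed disc about 0 on which
$$U\,G_{\rm low}''=\Pi.\tag{13}$$
Here $\Pi$ is a nonzero real polynomial of degree $J$, and $U$ is holomorphic and real on the real axis, with $U(0)=1$ and $|U|\le2$.

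If instead $\sum_{\mu\ \rm low}\mu\varphi_\mu=1$, then $G_{\rm low}$ is linear, and we use (13) with $U=1$, $\Pi=0$ and $J=0$. In this case a high multiplicity exists, because $n\ge2$.

*The high part.* If there is no high multiplicity, (13) already bounds the number of zeros. Otherwise, assign each term of $G_{\rm high}$ to the least high $\kappa$ with $\alpha_\kappa>0$. This gives
$$G_{\rm high}(z)=\sum_{\kappa\ \rm high}c_{e_\kappa}z^\kappa V_\kappa(z),\qquad V_\kappa(0)=1.$$
For $\alpha=e_\kappa+\beta$ we have $c_\alpha\le6^{|\beta|}c_{e_\kappa}$ and $(|\alpha|-1)!/\alpha!\le|\beta|!/\beta!$. Hence $|V_\kappa|\le2$ on $|z|\le1/13$.

Differentiating $J+1$ times annihilates $\Pi$. By Leibniz's rule and Cauchy's estimates, once all high $\kappa$ exceed $J+3$,
$$(UG'')^{(J+1)}(z)=\sum_{\kappa\ \rm high}c_{e_\kappa}\,\kappa(\kappa-1)\cdots(\kappa-J-2)\,z^{\kappa-J-3}\big(1+O(z)\big)$$
near 0, with a constant independent of $\kappa$. This is positive on a fixed interval $(0,\varepsilon)$. So $G''$ has at most $J+1$ zeros there, which is the required contradiction. ∎

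Theorem 8 bounds the number of variables in the algebraic method of [1] without assuming A1.

**Corollary 9.** *For each fixed $r$ there is an algorithm that, given a pattern with $r$ distinct multiplicities and a finite $k\ge m$, computes a maximizer over at most $k$ symbols exactly, in time polynomial in $n$ and $k$. If the pattern has at most one singleton, it computes a PML distribution exactly in time polynomial in $n$.*

*Proof:* Enumerate $d\le f(r)$ and positive integers $k_1,\dots,k_d$ with sum at most $k$. For each choice, compute the coefficient of $t^\varphi$ in $\prod_jL_t(z_j)^{k_j}$. This takes polynomial time, since the number of variables is bounded.

Maximize this degree-$n$ polynomial subject to $z_j\ge0$ and $\sum k_jz_j=1$. In a fixed number of variables, an algebraic maximizer can be found, and the resulting values compared, in time polynomial in the degree and the bit size of the coefficients [15]. By Theorem 8, the best candidate is a maximizer.

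With at most one singleton the PML alphabet size is at most $2m$ [2], [4], so one may take $k=2m$. ∎

## VII. FAILURE OF THE SECOND ASSUMPTION

Under A2, a search over $k$ could stop as soon as $\widehat P^{k+1}(\overline\psi)=\widehat P^k(\overline\psi)$. The next theorem shows that stopping after any fixed number of unsuccessful steps can lose an arbitrarily large factor.

**Theorem 10.** *For every integer $L\ge1$ and every $T>1$, there are a pattern with two distinct multiplicities and a finite $k>m+L$ such that*
$$\widehat P^m(\overline\psi)=\widehat P^{m+1}(\overline\psi)=\dots=\widehat P^{m+L}(\overline\psi)<\frac1T\,\widehat P^k(\overline\psi).$$

*Proof:* Let $\sigma_h$ be the $h$th elementary symmetric polynomial. For $h\ge1$, Maclaurin's inequality shows that the maximum of $\sigma_h(y)e^{-\sum y_i}$ over $h+L$ nonnegative variables is
$$b_h=\binom{h+L}h\Big(\frac h{h+L}\Big)^he^{-h}.$$
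We have $b_h<1$ and $b_h^{1/h}\to1/e$. Choose $\lambda>1$ with $\lambda^hb_h<1$ for all $h\ge1$. By Stirling's formula we can choose an integer $v$, and then an integer $c>v$, such that
$$\lambda^v\,\frac{v^ve^{-v}}{v!}\prod_{l=0}^{v-1}\Big(1-\frac lc\Big)>T.\tag{14}$$

Put $\theta=c/\lambda$. The pattern has $c$ singletons and $s=\lfloor\theta e^a/a\rfloor$ symbols of multiplicity $a$, where $a\to\infty$. We divide all scores by $(a/e)^{as}$. The configuration with $m=s+c$ atoms equal to $a$ then has score
$$\binom{s+c}c(ae^{-a})^c\to\frac{\theta^c}{c!}.\tag{15}$$

Take an optimal configuration with at most $m+L$ atoms. By Lemma 1(c), each atom is either less than 5 (*small*) or equal to $a+O(\sqrt a)$ (*large*). By Lemma 1(b), a large atom has $\Pr(N_i\le1)\le e^{-a/2}$, so $x_i=\mathbb EN_i=a-o(1)$. A small atom has
$$\Pr(N_i=a)\le x_i(5e/a)^a.\tag{16}$$
There are $O(e^a)$ atoms. Hence the event $\mathcal E$ that no small atom has $N_i=a$ has probability $1-o(1)$. In particular, there are $s+j$ large atoms for some $0\le j\le c+L$.

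Let $y$ be the vector of small atoms. The monomials in $\mathcal E$ that place exactly $l\le\min\{j,c\}$ singletons on large atoms contribute at most
$$(1+o(1))\,\frac{\theta^j}{j!}\binom jl\,a^{l-j}\,\sigma_{c-l}(y)e^{-\sum y_i}\tag{17}$$
to the score. This is $O(1/a)$ unless $l=j$.

If $j>c$, the score is therefore $o(1)$. If $j=c-h$ with $h\ge1$, there are at most $h+L$ small atoms, and the score is at most $\lambda^hb_h\,\theta^c/c!+o(1)$. Both possibilities contradict (15). So $j=c$ for large $a$.

Suppose that a small atom $x_i$ exists. The monomials in $\mathcal E$ with $N_i=1$ have $l<j$ and contain the factor $x_i$. As in (17), their total probability is $O(x_i/a)$. Lemma 1(b), applied to $x_i$ together with each of the fewer than $L$ other small atoms, gives $\Pr(N_i=1,\mathcal E^c)=o(x_i)$. With (16),
$$x_i=\mathbb EN_i=\Pr(N_i=1)+a\Pr(N_i=a)=o(x_i),$$
which is impossible. So the optimal configuration has exactly $m$ atoms, which proves the equalities.

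Finally, take $s+c-v$ atoms equal to $a$ and continuous mass $v$. The score is at least
$$(1+o(1))\,\frac{\theta^{c-v}}{(c-v)!}\,\frac{v^ve^{-v}}{v!}.$$
By (17), the optimal score on $m+L$ atoms is at most $\theta^c/c!+o(1)$. By (14), the ratio of the two scores exceeds $T$ for large $a$. Replacing the continuous mass by sufficiently many equal atoms preserves this inequality and gives a finite $k$. ∎
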